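# Multigrid methods for periodic isogeometric problems: the best arity of a scalar grid transfer operator

Claude

*Autonomous unpublished manuscript*

**Abstract.** With a standard smoother such as Jacobi or Gauss–Seidel, multigrid methods for isogeometric discretizations of the Laplacian slow down exponentially in the spline degree. We determine how far the mask and the arity of the grid transfer operator can counteract this. For uniform periodic grids, in the limit of fine meshes, we find the smallest base of the exponential growth that a scalar mask can achieve, for every coarse lattice in every dimension. We also construct a V-cycle that attains it. In one dimension the unique best arity is three: it lowers the base from $\pi/2$ to $2\pi/(3\sqrt3)$. Ternary pseudo-splines of any order do not lower the base, and neither does any mask whose width is sublinear in the degree. The best coarse lattice has index three in every dimension except two, where it is the lattice of $\sqrt5$-subdivision. The lower bounds for scalar masks also hold for Galerkin matrices with Dirichlet conditions on a cube.

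## 1. Introduction

Discretizing the Laplacian by B-splines of degree $\mu$ and maximal smoothness leads to linear systems
$$A_n\mathbf x=\mathbf b_n .$$
For fixed $\mu$, classical multigrid methods solve them at a rate independent of the mesh size [12]. The rate, however, tends to one exponentially fast as $\mu$ grows. Donatelli, Garoni, Manni, Serra-Capizzano and Speleers [7, 8, 9] traced this to the symbol $f$ of $A_n$. It vanishes at $0$ and is exponentially small at $\pi$, and a binary coarse grid cannot separate these two frequencies.

A coarse grid of odd arity does separate them [10]. Charina, Donatelli, Romani and Turati [5] built grid transfer operators from binary and ternary pseudo-spline subdivision schemes. For collocation with $\mu=16$ they reported 126 iterations in the binary case and at most 49 in the ternary case. They attributed the gain to the fact that the ternary symbols do not vanish at $\pi$. This raises the question studied here: *which arity and which mask are best for large spline degree, and how much can they gain?*

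We answer it for circulant matrices, which is the setting of the theory in [5]. Let $N=2\mu$ for Galerkin discretizations and $N=\mu-1$ for collocation. We measure a multigrid cycle with iteration matrix $E$ by $\kappa(E)=(1-\|E\|_A)^{-1}$. For symmetric cycles this is comparable to the worst-case number of iterations. We let first $n$ and then $N$ tend to infinity. The smoother may be any of the standard ones, in the sense of Definition 2.2.

Our main result attaches an explicit number $\beta$ to each coarse lattice. No scalar mask gives $\kappa(E)$ a smaller base of growth than $\beta$ (Theorem 3.4). A V-cycle with Richardson smoothing and masks of width $O(N)$ has $\kappa(E)$ of exact order $\beta^N/N$ (Theorem 3.6). In one dimension,
$$\beta=\frac\pi2\approx1.571\quad\text{for every even arity},\qquad \beta=\frac{2\pi}{3\sqrt3}\approx1.209\quad\text{for arity three},$$
and three is the unique best arity. Pseudo-splines, however, cannot exploit it. For binary and ternary pseudo-splines of any order the base is at least $\pi/2$, and the same holds for all masks of width $o(N)$ (Theorems 4.1 and 4.2). Finally, we minimize $\beta$ over all sublattices of $\mathbb Z^d$ (Theorem 5.4). Up to reflections the minimizer is unique. It has index three if $d\ne2$ and index five if $d=2$.

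The closest earlier results are the analysis of binary coarsening in [7, 9] and the analysis of general arities for a fixed symbol in [5, 10]. Anisotropic dilation matrices are used in [6]. To our knowledge, neither the optimal base nor the optimal lattice has been determined before.

Several of our tools are known. The first mask of our V-cycle is a product over mirror points, as in cyclic reduction and in [10]. It spans the range of the ideal interpolation of algebraic multigrid [11]. Bounding arbitrary coarse spaces by eigenvalues is standard [2, 20], and our V-cycle estimate rests on McCormick's theorem [16].

Robustness in $\mu$ can be obtained by changing the smoother [7, 13, 17]. We do not propose a competitor to those solvers. Our results show that such a change is necessary, and they quantify what the grid transfer operator can do without it.

Section 2 introduces the symbols and the class of cycles. Section 3 proves the matching lower and upper bounds. Section 4 treats pseudo-splines and short masks, and Section 5 identifies the best lattices. Section 6 concludes.

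## 2. Background and notation

We write $\mathbb T^d=\mathbb R^d/2\pi\mathbb Z^d$, and $|x|$ for the distance from $x\in\mathbb T^d$ to $0$. Unless stated otherwise, the constants $c,C>0$ and those implied by $\asymp$ depend only on $d$ and on the matrix $M$ below.

### 2.1. Subdivision and grid transfer operators

Let $M\in\mathbb Z^{d\times d}$ with $g=|\det M|\ge2$. The *coarse lattice* $M\mathbb Z^d$ has index $g$, which for $d=1$ is the arity. We describe the lattice by the group
$$\Gamma=\{y\in\mathbb T^d: M^Ty=0\}$$
of order $g$. Every nontrivial finite subgroup of $\mathbb T^d$ arises from exactly one coarse lattice. The cosets $x+\Gamma$ are the *corner sets*.

A finitely supported scalar mask $(\mathrm p_\alpha)\neq0$ has the symbol $p(x)=\sum_\alpha \mathrm p_\alpha e^{-\mathrm i\alpha\cdot x}$. It defines the subdivision operator
$$(P\mathbf c)_\alpha=\sum_{\alpha'}\mathrm p_{\alpha-M\alpha'}\,\mathrm c_{\alpha'} .\tag{2.1}$$
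For $n$ divisible by $g$, the grid transfer operator $P_n$ is (2.1) on the periodic grid $\mathbb Z^d/n\mathbb Z^d$. The mask may depend on $N$, but not on $n$.

Let $e_x$, $x\in\frac{2\pi}n\mathbb Z^d$, be the orthonormal Fourier vectors, and write $u=\sum_x\hat u(x)e_x$. Then
$$P_n^Hr=0\iff\sum_{x\in\Omega}\overline{p(x)}\,\hat r(x)=0\quad\text{for every corner set }\Omega\text{ of grid frequencies}.\tag{2.2}$$
If $A_n$ is circulant with symbol $f$, then $P_n^HA_nP_n$ has the symbol
$$f_1(\theta)=\sum_{M^Tx=\theta}|p(x)|^2f(x),\tag{2.3}$$
up to a constant factor that does not affect the methods below.

We use one classical inequality of Remez type; see [1, Section 5.1], applied in each variable. For each closed cube $Q\subset\mathbb T^d$ there is $C_Q\geq1$ such that
$$\|q\|_\infty\le C_Q^{\,k}\max_Q|q|\tag{2.4}$$
for all trigonometric polynomials $q$ of degree at most $k$ in each variable.

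### 2.2. Isogeometric symbols

For $N\ge2$ let
$$h_N(t)=\sum_{k\in\mathbb Z}\Big(\frac{\sin(t/2+k\pi)}{t/2+k\pi}\Big)^N,\qquad f(x)=\sum_{i=1}^d(2-2\cos x_i)\,h_N(x_i)\prod_{l\ne i}h_{N+2}(x_l).$$
These are trigonometric polynomials of degree $O(N)$. For $N=2\mu$, $f$ is the symbol of the tensor product Galerkin discretization of $-\Delta$. For $N=\mu-1$, it is the symbol of collocation at the Greville points [8, 9].

Except in Proposition 3.5, $A=A_n$ is the circulant matrix with symbol $f$. Its kernel consists of the constants. We consider errors modulo constants, so that $\|u\|_A=(u^HAu)^{1/2}$ is a norm.

Define
$$v(t)=\log\frac{|t|/2}{\sin(|t|/2)}\quad(t\in\mathbb T),\qquad V(x)=\sum_{i=1}^dv(x_i),\qquad\lambda(x)=\sum_{i=1}^d(2-2\cos x_i).$$
On $[0,\pi]$ we have $v(t)=t^2/24+t^4/2880+\cdots$, with positive coefficients. Hence $v$ is increasing there, $v(t)\ge t^2/24$ and $v''\ge1/12$.

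**Lemma 2.1.** *Uniformly in $N\ge2$ and $x\in\mathbb T^d$,*
$$f(x)\asymp\lambda(x)\,e^{-NV(x)}.\tag{2.5}$$
*In particular, $\|f\|_\infty\asymp N^{-1}$, and the mean value $a_0$ of $f$ satisfies $a_0\asymp N^{-1-d/2}$.*

*Proof.* For $0<t\le\pi$,
$$h_N(t)e^{Nv(t)}=\sum_k\Big(\frac{(-1)^kt}{t+2\pi k}\Big)^N .$$
The term $k=0$ equals $1$, and the term $k=-1$ lies in $[0,1]$. The moduli of the remaining terms sum to at most $2\sum_{j\ge1}(2j+1)^{-2}<1/2$. Thus $\frac12\le h_Ne^{Nv}\le\frac52$, which gives (2.5). The other claims follow from $\lambda(x)\asymp V(x)\asymp|x|^2$. ∎

### 2.3. Multigrid cycles

The lower bounds use very little of the structure of a multigrid method.

**Definition 2.2.** A *cycle* with grid transfer operator $P$ is a finite product $E$, in any order, of

- smoothing steps $I-B_iA$, and
- coarse grid corrections $I-PZP^HA$, with arbitrary matrices $Z$,

in which every factor has $A$-norm at most one. We set $\kappa(E)=(1-\|E\|_A)^{-1}$ and call $\big(\sum_i\|B_i\|_2^{1/2}\big)^2$ the *smoothing weight* of $E$. A family of cycles has *standard smoothing* if its weights are at most $e^{o(N)}$, uniformly for large $n$.

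The matrices $Z$ represent everything done on the lower levels. The definition therefore covers Galerkin two-grid methods, V-cycles and W-cycles, whatever masks and nonexpansive smoothers are used below the finest level.

**Remark 2.3.** The following smoothers are standard, even with a number of steps polynomial in $N$.

For convergent Richardson and damped Jacobi steps, $\|B\|_2\le2/a_0$. For Gauss–Seidel in any ordering, $B^{-1}+B^{-H}=A+a_0I$, so again $\|B\|_2\le2/a_0$.

Block Gauss–Seidel with blocks of diameter $k=o(N)$ is also standard. The same identity bounds $\|B\|_2$ by twice the largest norm of an inverse diagonal block. The quadratic form of a block is $(2\pi)^{-d}\int f|q|^2$, where $q$ has degree at most $k$. Given $\varepsilon>0$, choose a closed cube $Q\not\ni0$ on which $V\le\varepsilon$. By (2.4) and Bernstein's inequality, $\int_Q|q|^2\ge e^{-O(k+1)}\|q\|_\infty^2$. So the eigenvalues of the block are at least $e^{-\varepsilon N-o(N)}$.

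For a grid transfer operator $P$ we define the *approximation constant*
$$\gamma(P)=\max\Big\{\frac{\|u\|_A^2}{\|Au\|_2^2}: P^HAu=0,\ Au\ne0\Big\}.$$

Our upper bounds concern the *Richardson V-cycle*. It uses Galerkin matrices $A^{(j)}$ with symbols $f_j$, where $f_0=f$, and solves exactly on the last level $\ell$. On every other level it performs one pre-smoothing and one post-smoothing step $I-A^{(j)}/\|f_j\|_\infty$. The case $\ell=1$ is the *Richardson two-grid method*. Let $CGC_j$ be the exact coarse grid correction on level $j$, that is, the $A^{(j)}$-orthogonal projection onto the complement of the coarse space. We apply the following known result modulo constants.

**Theorem 2.4** ([16, 19])**.**

*(i) The Richardson two-grid method satisfies $\kappa(E)\le\gamma(P)\|f\|_\infty$.*

*(ii) If $\|CGC_ju\|_{A^{(j)}}^2\le\gamma_j\|A^{(j)}u\|_2^2$ for all $u$ and all $0\le j<\ell$, then the Richardson V-cycle satisfies $\kappa(E)\le\max_j\gamma_j\|f_j\|_\infty$.*

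## 3. The optimal rate for a given coarse lattice

The rate is governed by the quantities
$$D(y)=\max_{x\in\mathbb T^d}\min\{V(x),V(x+y)\},\qquad b(\Gamma)=\max_{y\in\Gamma\setminus\{0\}}\max\{V(y),D(y)\},\qquad\beta(\Gamma)=e^{b(\Gamma)}.$$
A scalar mask corrects only one direction in each corner set. The term $D(y)$ accounts for corner sets containing two frequencies at which $f$ is exponentially small. The term $V(y)$ accounts for a frequency that competes with the true zero of $f$ at the origin.

### 3.1. Lower bounds

**Lemma 3.1.** *A cycle with smoothing weight at most $\Lambda$ satisfies $\kappa(E)\ge\gamma(P)/\Lambda$.*

*Proof.* Let $u$ attain $\gamma(P)$, with $\|u\|_A=1$. For $\|T\|_A\le1$ put $\rho(T)=(1-\operatorname{Re}\langle Tu,u\rangle_A)^{1/2}$. Then $\|u-Tu\|_A^2\le2\rho(T)^2$, and the same bound holds for the $A$-adjoint $T^*$. The identity
$$\langle u-T_1T_2u,u\rangle_A=\langle u-T_1u,u\rangle_A+\langle u-T_2u,u\rangle_A-\langle u-T_2u,u-T_1^*u\rangle_A$$
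therefore gives $\rho(T_1T_2)\le\rho(T_1)+\rho(T_2)$.

Every coarse grid correction fixes $u$. A smoothing step has $\rho(I-BA)^2\le\|B\|_2\|Au\|_2^2=\|B\|_2/\gamma(P)$. Hence $1-\|E\|_A\le\rho(E)^2\le\Lambda/\gamma(P)$. ∎

**Lemma 3.2.** *Let $y\in\Gamma\setminus\{0\}$ and $x\notin\{0,-y\}$, and suppose that $p(x)$ and $p(x+y)$ are not both zero. Then*
$$\liminf_{n\to\infty}\gamma(P_n)\ge\frac{|p(x+y)|^2/f(x)+|p(x)|^2/f(x+y)}{|p(x+y)|^2+|p(x)|^2}.\tag{3.1}$$

*Proof.* Take grid frequencies $x_n\to x$ and put $r=\overline{p(x_n+y)}\,e_{x_n}-\overline{p(x_n)}\,e_{x_n+y}$. By (2.2), $P_n^Hr=0$. Insert the solution of $Au=r$ into the definition of $\gamma(P_n)$. ∎

The right side of (3.1) is a weighted mean of $1/f(x)$ and $1/f(x+y)$. This leads us to
$$m_\Gamma=\min_{x\in\mathbb T^d,\ y\in\Gamma\setminus\{0\}}\max\{f(x),f(x+y)\}.$$

**Lemma 3.3.** *We have $m_\Gamma\asymp\beta(\Gamma)^{-N}$.*

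*Proof.* Write $b=b(\Gamma)>0$. For the upper bound, apply (2.5) with $x=0$ and with a point $x$ attaining $D(y)$.

For the lower bound we may assume $|x|\le|x+y|$, so that $|x+y|\ge|y|/2\ge c$. Fix $\varepsilon>0$ such that $V\le b/2$ on $\{|x|\le\varepsilon\}$. There are three cases.

- If $|x|\le1/N$, then $V(x+y)\le V(y)+C/N$, so $f(x+y)\ge ce^{-Nb}$.
- If $1/N<|x|\le\varepsilon$, then $f(x)\ge cN^{-2}e^{-Nb/2}\ge c'e^{-Nb}$.
- If $|x|>\varepsilon$, then $\lambda\ge c$ at both points, so $\max\{f(x),f(x+y)\}\ge ce^{-ND(y)}\ge ce^{-Nb}$. ∎

**Theorem 3.4.** *For every $N\ge2$ and every scalar mask, cycles $E_n$ with smoothing weight at most $\Lambda$ satisfy*
$$\liminf_{n\to\infty}\kappa(E_n)\ge\frac1{\Lambda\,m_\Gamma}\ge\frac c\Lambda\,\beta(\Gamma)^N .$$
*With standard smoothing, this is at least $\beta(\Gamma)^{N-o(N)}$.*

*Proof.* The right side of (3.1) is at least $1/\max\{f(x),f(x+y)\}$, and the points $x$ allowed in Lemma 3.2 are dense. Hence $\liminf_n\gamma(P_n)\ge1/m_\Gamma$. Now apply Lemmas 3.1 and 3.3. ∎

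The obstruction is local, so no treatment of the boundary can remove it.

**Proposition 3.5.** *Let $A_n$ be Hermitian positive definite matrices indexed by subsets of $\mathbb Z^d$. Suppose that these subsets contain cubes $Q_n$, with sides tending to infinity, such that*

- *the principal submatrix of $A_n$ on $Q_n$ is the Toeplitz matrix of $f$, and*
- *$P_n$ is given by (2.1) for $\alpha\in Q_n$.*

*Then Lemma 3.2 and Theorem 3.4 remain true.*

*Proof.* Lemma 3.1 does not use periodicity, so only (3.1) needs a proof. Let $\chi_k$ be Dirichlet kernels centered at $x$ and normalized in $L^2$, so that $|\chi_k|^2$ concentrates at $x$. Define finitely supported sequences $r$ and $z$ by their symbols
$$\hat r(t)=\overline{p(t+y)}\,\chi_k(t)-\overline{p(t-y)}\,\chi_k(t-y),\qquad \hat z(t)=\frac{\overline{p(x+y)}}{f(x)}\chi_k(t)-\frac{\overline{p(x)}}{f(x+y)}\chi_k(t-y).$$
The function $\bar p\,\hat r$ has the form $G(t)-G(t-y)$, so it sums to zero over every corner set. For large $n$, a shift in $M\mathbb Z^d$ moves both sequences into $Q_n$. Then $P_n^Hr=0$, and
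$$\gamma(P_n)\ge\frac{r^HA_n^{-1}r}{\|r\|_2^2}\ge\frac{|z^Hr|^2}{\|z\|_A^2\,\|r\|_2^2}.$$
The last expression does not depend on $n$. As $k\to\infty$, both $z^Hr$ and $\|z\|_A^2$ tend to the numerator in (3.1), and $\|r\|_2^2$ tends to the denominator. ∎

The proposition covers the Galerkin matrices on a cube with open uniform knots and Dirichlet conditions, scaled to unit mesh size. Jacobi and Gauss–Seidel remain standard smoothers there. Indeed, a B-spline has mean value $1/(\mu+1)$ on a support of length between $1$ and $\mu+1$. The diagonal entries are therefore bounded below by a negative power of $\mu+1$.

### 3.2. A V-cycle that attains the bound

Between the two finest levels we use a symbol of the form
$$p(x)=w(M^Tx)^N\prod_{y\in\Gamma\setminus\{0\}}f(x+y).\tag{3.2}$$
On all further levels we use the dilation $3I$ and the ternary cubic B-spline of [5, Section 4.2], in tensor product form:
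$$\tilde p(t)=\prod_{i=1}^d\Big(\frac{1+2\cos t_i}3\Big)^4.$$
This allows any number $\ell\ge1$ of coarsenings such that $g3^{\ell-1}$ divides $n$.

**Theorem 3.6.** *For every $M$ there are a positive even trigonometric polynomial $w$ and an integer $N_0$ such that, for $N\ge N_0$ and all admissible $n$ and $\ell$, this Richardson V-cycle satisfies*
$$\kappa(E_n)\le\frac{g\,\|f\|_\infty}{m_\Gamma}\le C\,\frac{\beta(\Gamma)^N}N .$$
*For $d=1$ and $M=3$ one can take $w=1$, that is, $p(x)=f(x+\frac{2\pi}3)\,f(x-\frac{2\pi}3)$.*

This cycle has smoothing weight $4/\|f\|_\infty$. By Theorem 3.4, no other mask with the same lattice and smoother improves on it by more than a factor $4g$ as $n\to\infty$, even with an exact coarse solve. All symbols involved have degree $O(N)$. For $n=g3^{\ell-1}$, one cycle therefore costs $O(N^dn^d)$ operations, as does one product with the sparse matrix $A_n$.

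*Proof.* We estimate the constants in Theorem 2.4(ii).

*Step 1: the finest level.* Let $z=CGC_0u$. On a corner set $\Omega\ne\Gamma$, the product $pf$ is a nonzero constant. Since $P_n^HAz=0$, (2.2) gives $\sum_{x\in\Omega}\hat z(x)=0$. Adding a constant to $z$ gives the same relation for $\Omega=\Gamma$.

Let $x'$ minimize $f$ on $\Omega$. Then $f\ge m_\Gamma$ on $\Omega\setminus\{x'\}$, and $|\hat z(x')|^2\le(g-1)\sum_{x\ne x'}|\hat z(x)|^2$. Summing over all corner sets, we get $\|z\|_2^2\le(g/m_\Gamma)\|z\|_A^2$. Since $\|z\|_A^2=z^HAu\le\|z\|_2\|Au\|_2$, we may take
$$\gamma_0=g/m_\Gamma .$$

*Step 2: the first coarse symbol.* For $\theta\in\mathbb T^d$ let $\Omega=\{x:M^Tx=\theta\}$, and let $x_0$ be a point of $\Omega$ nearest to $0$. Then $\lambda(x_0)\asymp\lambda(\theta)$, and $\lambda\asymp1$ on the rest of $\Omega$. Put
$$U(\theta)=2\sum_{x\in\Omega}V(x)-\max_\Omega V,\qquad W(\theta)=\max_\Omega V-V(x_0)\ge0 .$$
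The function $U$ is continuous and even, and $W$ is continuous at $0$. By (2.3) and (2.5), for $\theta\neq0$,
$$f_1(\theta)=w(\theta)^{2N}\prod_{x\in\Omega}f(x)^2\sum_{x\in\Omega}\frac1{f(x)}\asymp w(\theta)^{2N}e^{-NU(\theta)}\Big(\lambda(\theta)^2+e^{-NW(\theta)}\lambda(\theta)\Big).$$

Set $\delta=e^{-NW(0)}$ and $\psi_0=\lambda^2+\delta\lambda$. Given $\varepsilon>0$, the ratio of the last bracket to $\psi_0$ lies between $e^{-\varepsilon N}$ and $e^{\varepsilon N}$ in a neighborhood of $0$ independent of $N$. Outside this neighborhood it lies between positive constants. Hence, uniformly in $\theta$,
$$f_1=e^{o(N)}\,w^{2N}e^{-NU}\,\psi_0 .\tag{3.3}$$

*Step 3: the lower levels.* Let $Q=[-\pi/3,\pi/3]^d$. Suppose that $0<a\le a'\le a''$ satisfy $a\psi_0\le f_1\le a''\psi_0$ on $\mathbb T^d$ and $f_1\ge a'\psi_0$ on $Q$. We claim that
$$\gamma_j\|f_j\|_\infty\le C\Big(\frac{a''}a+\Big(\frac{a''}{a'}\Big)^2\Big),\qquad j\ge1.\tag{3.4}$$

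Let $s_k(t)=\sin(3^kt/2)/(3^k\sin(t/2))$. Iterating (2.3) gives
$$f_{k+1}(\theta)=\sum_{3^kt=\theta}f_1(t)\prod_{i=1}^d s_k(t_i)^8 .$$
In one variable we have
$$\sum_{3^kt=\theta}s_k(t)^2=1,\qquad(2-2\cos t)\,s_k(t)^2=9^{-k}(2-2\cos3^kt).$$
With $\psi_k=81^{-k}\lambda^2+9^{-k}\delta\lambda$, these identities and $\lambda(t)^2\le d\sum_i(2-2\cos t_i)^2$ yield $f_{k+1}\le d\,a''\psi_k$. For $k\ge1$ and $\theta\in[-\pi,\pi]^d$, the single term $t=3^{-k}\theta\in Q$ yields $f_{k+1}\ge(2/\pi)^{8d}a'\psi_k$. Thus, for every $j=k+1\geq1$ and with $\sigma=81^{-k}+9^{-k}\delta$,
$$\|f_j\|_\infty\le Ca''\sigma,\qquad f_j\ge ca\sigma\lambda^2\ \text{ on }\mathbb T^d,\qquad f_j\ge ca'\sigma\lambda^2\ \text{ on }Q.\tag{3.5}$$

Each corner set of the dilation $3I$ contains a point $t_0\in Q$, and $\tilde p(t_0)\ge c$. Its other points $t$ satisfy $\lambda(t)\ge1$ and $\tilde p(t)\le C\lambda(t_0)^2$. Let $r=A^{(j)}u$. Subtract from $u$ the coarse vector that cancels its component at $t_0$. The energy remaining on this corner set is
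$$\sum_{t\ne t_0}f_j(t)\Big|\hat u(t)-\frac{\tilde p(t)}{\tilde p(t_0)}\hat u(t_0)\Big|^2\le2\sum_{t\ne t_0}\frac{|\hat r(t)|^2}{f_j(t)}+C\|f_j\|_\infty\frac{\lambda(t_0)^4}{f_j(t_0)^2}|\hat r(t_0)|^2,$$
where the last term is absent if $t_0=0$. The exact coarse grid correction leaves no more energy than this. Inserting (3.5) proves (3.4).

*Step 4: the choice of $w$.* Write $b=b(\Gamma)$. By the Weierstrass theorem there is a positive even trigonometric polynomial $w$ with $|2\log w-U|\le b/8$. By (3.3), Step 3 applies with $a'=a$ and $a''/a\le e^{bN/4+o(N)}$. So the lower levels contribute at most $e^{bN/2+o(N)}$. For large $N$ this is smaller than $\gamma_0\|f\|_\infty\asymp e^{bN}/N$, and the first assertion follows.

*Step 5: the univariate ternary case.* Here $b=v(2\pi/3)>0.189$; see Corollary 5.1. For $\theta=3x$ with $0\le x\le\pi/3$,
$$U(\theta)=\tilde U(x):=2v(x)+2v(\tfrac{2\pi}3-x)+v(\tfrac{2\pi}3+x).$$
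We have $\tilde U''\ge5/12$ and $\tilde U'(0)=-v'(2\pi/3)$, where $v'(2\pi/3)=\frac3{2\pi}-\frac1{2\sqrt3}<0.189$. Hence $\tilde U\ge\tilde U(0)-0.043$. Moreover,
$$\tilde U(\pi/3)-\tilde U(0)=4v(\pi/3)+v(\pi)-3v(2\pi/3)<0.067 .$$
By convexity, $\tilde U\le\tilde U(0)+0.067$ on $[0,\pi/3]$, and $\tilde U\le\tilde U(0)+0.023$ on $[0,\pi/9]$.

For $w=1$, Step 3 therefore applies with $a''/a\le e^{0.11N+o(N)}$ and $(a''/a')^2\le e^{0.132N+o(N)}$. Both are $o(e^{bN}/N)$. ∎

## 4. Pseudo-splines and short masks

The binary and ternary pseudo-spline symbols used in [5] are
$$p_{J,L}(t)=2\cos^{2J}\!\frac t2\ \sum_{k=0}^L\binom{J-1+k}k\sin^{2k}\frac t2,\qquad0\le L<J,$$
$$\tilde p_{J,L}(t)=3\Big(\frac{1+2\cos t}3\Big)^{J+1}\sum_{k=0}^{L'}\binom{J+k}k\Big(\frac43\sin^2\frac t2\Big)^k,\qquad 1\le L=2L'+1\le J.$$
For $d>1$ we take their tensor products, with $M=2I$ and $M=3I$ respectively. We write $\boldsymbol\pi=(\pi,\dots,\pi)$, so that $f(\boldsymbol\pi)\asymp(2/\pi)^{dN}$.

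By (3.1) and continuity, if $x\neq0$, $y\in\Gamma\setminus\{0\}$ and $p(x+y)\ne0$, then
$$\liminf_{n\to\infty}\gamma(P_n)\ge\frac1{(1+|\tau|^2)\,f(x)},\qquad\tau=\frac{p(x)}{p(x+y)}.\tag{4.1}$$
So it is not enough that $p$ does not vanish at $\boldsymbol\pi$. To lower the base, $p$ must be exponentially larger there than on the rest of the corner set.

**Theorem 4.1.** *For every binary or ternary pseudo-spline, whose order may depend on $N$, cycles with smoothing weight at most $\Lambda$ satisfy*
$$\liminf_{n\to\infty}\kappa(E_n)\ge\frac{16}{17\,\Lambda\,f(\boldsymbol\pi)}\ge\frac c\Lambda\Big(\frac\pi2\Big)^{dN}.$$
*For the Richardson two-grid method and a fixed order $(J,L)$, we have $\sup_n\kappa(E_n)\asymp N^{-1}(\pi/2)^{dN}$ for both arities, with constants depending also on the order.*

*Proof.* We use (4.1) with $x=\boldsymbol\pi$. In the binary case, $y=\boldsymbol\pi$ gives $\tau=0$. In the ternary case, take $y=(-2\pi/3,0,\dots,0)$. From $t=\pi/3$ to $t=\pi$, the factor $|1+2\cos t|$ is halved and $\sin^2(t/2)$ is multiplied by four. Hence
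$$|\tau|=\Big|\frac{\tilde p_{J,L}(\pi)}{\tilde p_{J,L}(\pi/3)}\Big|\le2^{-(J+1)}4^{L'}\le\frac14 .$$
Lemma 3.1 now gives the lower bound.

For the upper bound, let $x_0$ be a point of a corner set nearest to $0$. Then $|p(x_0)|\ge c$. At the other points $x$ of the set, $\lambda(x)\ge c$ and $|p(x)|^2\le C\lambda(x_0)$. If $r=Au$ and $P_n^Hr=0$, then (2.2) gives $|\hat r(x_0)|^2\le C\lambda(x_0)\sum_{x\ne x_0}|\hat r(x)|^2$. By (2.5),
$$\|u\|_A^2\le C\Big(\frac\pi2\Big)^{dN}\sum_{x\ne0}\frac{|\hat r(x)|^2}{\lambda(x)}\le C'\Big(\frac\pi2\Big)^{dN}\|r\|_2^2 .$$
Theorem 2.4(i) completes the proof. ∎

**Theorem 4.2.** *Fix any coarse lattice. If the symbols $p$ have degree $o(N)$ and the smoothing is standard, then*
$$\liminf_{n\to\infty}\kappa(E_n)\ge(\pi/2)^{dN-o(N)}.$$

*Proof.* Fix $y\in\Gamma\setminus\{0\}$ and $\varepsilon>0$. Let $Q\not\ni0$ be a closed cube around $\boldsymbol\pi$ on which $V\ge V(\boldsymbol\pi)-\varepsilon$. Choose $x\in Q$ maximizing $|p(x+y)|$. By (2.4), $|\tau|\le C_Q^{\deg p}=e^{o(N)}$. Then (4.1), (2.5) and Lemma 3.1 give the lower bound $(\pi/2)^{dN}e^{-\varepsilon N-o(N)}$. Since $\varepsilon$ is arbitrary, the claim follows. ∎

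Thus, whenever $\beta(\Gamma)<(\pi/2)^d$, the width $O(N)$ in Theorem 3.6 cannot be reduced to $o(N)$. The lower bounds of this section use only (3.1) and Lemma 3.1, so they also hold in the setting of Proposition 3.5.

**Remark 4.3.** The experiments in [5] concern nonperiodic collocation matrices of fixed degree, so Theorem 4.1 does not contradict the reported iteration counts. It does show that the nonvanishing of $\tilde p_{J,L}(\pi)$ leaves the obstruction at $\pi$ in place. The ternary symbol of Theorem 3.6 is quite different from a pseudo-spline. It has double zeros at $\pm2\pi/3$, but it is a high-pass filter, with $p(\pi)/p(0)\asymp(4/3)^N$.

## 5. The best coarse lattice

### 5.1. The univariate case

For $d=1$ we have $D(y)=v(\pi-|y|/2)$, since the best position of the pair $x$, $x+y$ is symmetric about $\pi$. Put
$$\beta_g=e^{v(\pi-\pi/g)}=\frac{\pi(g-1)}{2g\cos(\pi/2g)}.$$
This number increases with $g$ and tends to $\pi/2$.

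**Corollary 5.1.** *Let $d=1$. Then $\beta(\Gamma)=\pi/2$ for even $g$, and $\beta(\Gamma)=\beta_g$ for odd $g$. The unique minimum is $\beta_3=2\pi/(3\sqrt3)$.*

*Proof.* The maximum of $D$ on $\Gamma\setminus\{0\}$ is $v(\pi-\pi/g)$. The maximum of $V$ on $\Gamma$ is $v(\pi)$ for even $g$, and $v(\pi-\pi/g)$ for odd $g$. ∎

The next result shows that, for odd arity, subdivision has the best base among all coarse spaces of the same dimension. For even arity, the loss comes from using a single scalar mask. At the two-grid level it disappears if the coarse points are kept in pairs. Coarsening in blocks was used for symbols with equidistant zeros in [3].

**Proposition 5.2.** *Let $d=1$ and $g\ge2$.*

*(i) For arbitrary matrices $P_n$ with at most $n/g$ columns, cycles with smoothing weight at most $\Lambda$ satisfy $\liminf_n\kappa(E_n)\ge c\beta_g^N/\Lambda$.*

*(ii) For $n$ divisible by $2g$, there is a matrix $P_n$ with $n/g$ columns, formed by the $2g$-shifts of two masks of width $O(N)$, whose Richardson two-grid method satisfies $\kappa(E_n)\le C\beta_g^N/N$ for all large $N$.*

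*Proof.* (i) More than $n/g$ grid frequencies satisfy $|x|\ge\pi-\pi/g-4\pi/n$. The span of their Fourier vectors contains some $u\ne0$ with $P_n^HAu=0$. Apply (2.5) and Lemma 3.1.

(ii) Let $\Omega=x+\frac\pi g\mathbb Z\subset\mathbb T$. Let $P_n$ consist of the columns of the two operators of arity $2g$ with symbols
$$p_1(x)=\prod_{x'\in\Omega\setminus\{x\}}f(x'),\qquad p_2(x)=\sum_{x'\in\Omega\setminus\{x\}}\big(e^{-\mathrm ix}-e^{-\mathrm ix'}\big)\prod_{x''\in\Omega\setminus\{x,x'\}}f(x'').$$
If $0\notin\Omega$, the restrictions of $fp_1$ and $fp_2$ to $\Omega$ span the same space as $1$ and $e^{-\mathrm ix}$. If $0\in\Omega$, then $fp_2$ is a nonzero multiple of $e^{-\mathrm ix}-1$ on $\Omega$. So, after adding a constant, every $u$ with $P_n^HAu=0$ satisfies
$$\sum_{x\in\Omega}\hat u(x)=\sum_{x\in\Omega}e^{\mathrm ix}\hat u(x)=0\qquad\text{for all }\Omega.$$
These two equations bound any two components of $\hat u$ on $\Omega$ by $C$ times the norm of the others.

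As in Lemma 3.3, $f(x)\ge c\beta_g^{-N}$ for $1/N\le|x|\le\pi-\pi/g+1/N$. For large $N$, at most two points of $\Omega$ lie outside this range. Indeed, the open arc $|x|>\pi-\pi/g$ contains at most two points of $\Omega$. If $\Omega$ has a point with $|x|<1/N$, then the only other exception is its point near $\pi$.

It follows that $\|u\|_2^2\le C\beta_g^N\|u\|_A^2$. Since $\|u\|_A^2\le\|u\|_2\|Au\|_2$, we get $\gamma(P_n)\le C\beta_g^N$, and Theorem 2.4(i) applies. ∎

For a coarse space of half the dimension, two masks thus reduce the two-grid base from $\pi/2$ to $\beta_2=\pi/(2\sqrt2)\approx1.111$.

### 5.2. The multivariate case

We return to scalar masks. For $0\le t\le\pi$ put
$$\Delta(t)=v(\pi)+v(\pi-t)-2v(\pi-t/2).$$
By the convexity of $v$, this function is nonnegative and increasing. Let $\epsilon_d=1$ for odd $d$, and $\epsilon_d=0$ for even $d$.

**Lemma 5.3.**

*(i) $D(y)$ is a nonincreasing function of each $|y_i|$. Moreover, $D(y',y'')\ge D(y')+D(y'')$ for every splitting of the coordinates.*

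*(ii) $2D(y)\ge\sum_i\big(v(\pi)+v(\pi-|y_i|)\big)-\Delta\big(\max_i|y_i|\big)$.*

*(iii) If $|y_i|=t$ for all $i$, then $2D(y)=d\big(v(\pi)+v(\pi-t)\big)-\epsilon_d\Delta(t)$.*

*Proof.* The mutual distances of three points on a circle of length $2\pi$ sum to at most $2\pi$. Hence $a_i=|x_i|$ and $a_i'=|x_i+y_i|$ satisfy $a_i+a_i'\le2\pi-|y_i|$. Every pair in $[0,\pi]^2$ for which equality holds is attained. Since $v$ is increasing,
$$D(y)=\max\Big\{\min\Big(\sum_iv(a_i),\sum_iv(a_i')\Big):\ a_i,a_i'\in[0,\pi],\ a_i+a_i'\le2\pi-|y_i|\Big\},$$
and we may assume equality in each constraint. This proves (i).

Parametrize the $i$-th pair by $u_i=v(a_i)-v(a_i')$. This parameter ranges over $[-u_i^*,u_i^*]$, where $u_i^*=v(\pi)-v(\pi-|y_i|)$. Write $v(a_i)+v(a_i')=S_i(u_i)$. The derivative
$$S_i'(u_i)=\frac{v'(a_i)-v'(a_i')}{v'(a_i)+v'(a_i')}$$
is increasing and lies in $[-1,1]$. Thus $S_i$ is even, convex and 1-Lipschitz. Its maximum is $S_i(\pm u_i^*)=v(\pi)+v(\pi-|y_i|)$, and its minimum $S_i(0)$ is smaller by $\Delta(|y_i|)$.

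Now $2D(y)$ is the maximum of $\sum_iS_i(u_i)-|\sum_iu_i|$. By the Lipschitz bound, we can move the $u_i$ of the dominant sign toward zero until $\sum_iu_i=0$, without decreasing this expression. So $2D(y)$ is the maximum of the convex function $\sum_iS_i(u_i)$ on the polytope
$$\Big\{u:\ \sum_iu_i=0,\ |u_i|\le u_i^*\Big\}.$$
It is attained at a vertex. At a vertex, all coordinates but at most one equal $\pm u_i^*$, which gives (ii). In case (iii), the remaining coordinate must also be $\pm u_i^*$ if $d$ is even, and must be $0$ if $d$ is odd. ∎

**Theorem 5.4.** *Up to sign changes of the coordinates, exactly one proper sublattice of finite index in $\mathbb Z^d$ minimizes $\beta(\Gamma)$.*

*(i) For $d\ne2$ it is $\{\alpha:\alpha_1+\dots+\alpha_d\equiv0\bmod3\}$, and*
$$\beta(\Gamma)=\Big(\frac{\pi^2}6\Big)^{\lfloor d/2\rfloor}\Big(\frac{2\pi}{3\sqrt3}\Big)^{\epsilon_d}.$$

*(ii) For $d=2$ it is $\{\alpha:\alpha_1+2\alpha_2\equiv0\bmod5\}$. Here $b(\Gamma)$ is the common value of both sides of*
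$$v(\pi)+v(\tfrac\pi5+t)=v(\tfrac{3\pi}5)+v(\pi-t)\tag{5.1}$$
*at the unique root $t\in[0,4\pi/5]$. This gives $\beta(\Gamma)\approx1.639$, which is less than $\pi^2/6$.*

In the plane, these lattices of index three and five are the coarse lattices of $\sqrt3$-subdivision [15] and $\sqrt5$-subdivision [14].

*Proof.* We use the following values, rounded to five decimals.

| $t$ | $\pi/7$ | $\pi/5$ | $\pi/3$ | $2\pi/5$ | $\pi/2$ | $4\pi/7$ |
|---|---|---|---|---|---|---|
| $v(t)$ | 0.00841 | 0.01650 | 0.04612 | 0.06669 | 0.10501 | 0.13808 |

| $t$ | $3\pi/5$ | $2\pi/3$ | $4\pi/5$ | $13\pi/15$ | $\pi$ |
|---|---|---|---|---|---|
| $v(t)$ | 0.15269 | 0.18996 | 0.27862 | 0.33058 | 0.45158 |

*Step 1: the lattice of index three.* Its group is generated by $y=\frac{2\pi}3(1,\dots,1)$. By Lemma 5.3(iii), $D(y)=b_d$, where
$$2b_d=d\big(v(\pi)+v(\pi/3)\big)-\epsilon_d\Delta(2\pi/3).\tag{5.2}$$
Since $V(y)=d\,v(2\pi/3)\le b_d$, this group has $b(\Gamma)=b_d$. The identity $v(\pi)+v(\pi/3)=\log(\pi^2/6)$ gives the formula in (i). The case $d=1$ of the theorem is Corollary 5.1.

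*Step 2: $d\ge3$, elements of order two and three.* Suppose that $b(\Gamma)\le b_d$.

An element $y$ of order two has $k$ entries equal to $\pi$ and $d-k$ zero entries. Then $V(y)=kv(\pi)$, and Lemma 5.3(i),(iii) give $D(y)\ge(d-k+\lfloor k/2\rfloor)v(\pi)$. Thus
$$\max\{V(y),D(y)\}\ge\frac{V(y)+2D(y)}3\ge\frac{2d-1}3v(\pi)\ge\frac{5d}9v(\pi)>\frac d4>b_d .$$
So $\Gamma$ has no element of order two.

An element of order three with a zero entry has $D(y)\ge v(\pi)+b_{d-1}>b_d$. So $\Gamma$ has no such element either.

*Step 3: $d\ge3$, elements of larger order.* We average over multiples, as in Plotkin's bound for codes [18]. Let $y\in\Gamma$ have prime order $q\ge5$. If $y_i\ne0$, then, as $k$ runs through $1,\dots,q-1$, the numbers $\pi-|ky_i|$ are uniformly distributed over $\frac\pi q\{1,3,\dots,q-2\}$. Since $v(t)\ge t^2/24$, the mean of $v(\pi-|ky_i|)$ is at least $\frac{\pi^2}{72}(1-\frac2q)$. This also holds if $y_i=0$.

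If $y$ has order $q=9$, then all its entries have order nine, by Step 2 applied to $3y$. Averaging over $k=1,2,4$ gives a mean of at least $25\pi^2/1944>0.126$.

By Lemma 5.3(ii), (5.2) and $\Delta(2\pi/3)>0.117$, some nonzero multiple of $y$ satisfies
$$2D(ky)-2b_d\ge d\,\eta_q-\Delta_q+0.117\,\epsilon_d .\tag{5.3}$$
Here $\eta_q$ is a lower bound for the above mean minus $v(\pi/3)$, and $\Delta_q$ is an upper bound for $\Delta(\pi-\pi/q)$:

| $q$ | $5$ | $7$ | $9$, or a prime $\ge11$ |
|---|---|---|---|
| $\eta_q$ | 0.036 | 0.051 | 0.066 |
| $\Delta_q$ | 0.163 | 0.184 | 0.242 |

The right side of (5.3) is positive for all $d\ge3$, except when $(d,q)=(4,5)$. In that case, $y$ or $2y$ has at least two entries of modulus at most $2\pi/5$. Its value of $D$ is then at least
$$D(\tfrac{2\pi}5,\tfrac{2\pi}5)+D(\pi,\pi)=2v(\pi)+v(3\pi/5)>b_4 .$$

Each case contradicts $b(\Gamma)\le b_d$. Hence every nonzero element of $\Gamma$ has order three and no zero entry. The first coordinate is therefore injective on $\Gamma$. So $g=3$, and $\Gamma$ is generated by $\frac{2\pi}3(\pm1,\dots,\pm1)$. This proves (i).

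*Step 4: $d=2$.* Consider the group generated by $\frac{2\pi}5(1,2)$. Each of its nonzero elements has entries of moduli $2\pi/5$ and $4\pi/5$. The polytope in the proof of Lemma 5.3 is then a segment. At its ends, the coordinate belonging to $2\pi/5$ is extremal, and the condition $u_1+u_2=0$ becomes (5.1). So $D(y)$ is the common value in (5.1), and $D(y)\ge v(\pi)>V(y)$.

The left side of (5.1) increases with $t$, and the right side decreases. At $t=2\pi/15$, the left side equals $b_2>0.497$ and the right side is less than $0.484$. The root is therefore smaller than $2\pi/15$, and $b(\Gamma)<b_2$. Numerically, the root is $t\approx0.378$.

Conversely, let $\Gamma$ be any group with $b(\Gamma)<b_2$. By Lemma 5.3(i), $\Gamma$ has no nonzero element in the square $R=\{|y_1|,|y_2|\le2\pi/3\}$. The squares of side $2\pi/3$ centered at the points of $\Gamma$ are thus disjoint, so $g\le9$. We exclude three prime divisors of $g$.

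- Every element of order three lies in $R$.
- If $y$ has order seven, then each entry of $ky$ has modulus $6\pi/7$ for at most one $k\in\{1,2,3\}$. So one of these three multiples lies in $R$.
- Order two is impossible, since $V(\pi,\pi)>b_2$ and $D(\pi,0)\ge v(\pi/2)+v(\pi)>b_2$.

Hence $g=5$. The only groups of order five without a nonzero element in $R$ are those generated by $\frac{2\pi}5(1,\pm2)$. ∎

**Example 5.5.** For the dilation $2I$ we have $\boldsymbol\pi\in\Gamma$, so $\beta(\Gamma)=(\pi/2)^d$. For $3I$, Lemma 5.3(i) shows that the worst element is $(2\pi/3,0,\dots,0)$, so $\beta(\Gamma)=(\pi/2)^{d-1}\beta_3$. The bases compare as follows.

| $d$ | $2I$, best mask | $3I$, fixed pseudo-spline (two-grid) | $3I$, best mask | best lattice and mask |
|---|---|---|---|---|
| 1 | 1.571 | 1.571 | 1.209 | 1.209 |
| 2 | 2.467 | 2.467 | 1.899 | 1.639 |
| 3 | 3.876 | 3.876 | 2.984 | 1.989 |

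Ternary coarsening in every direction thus gains only the univariate factor. The gain of the best lattice grows exponentially with $d$.

## 6. Conclusions

For periodic isogeometric Laplacians with standard smoothers, we have determined the best exponential rate in the spline degree that a scalar subdivision mask can achieve on each coarse lattice, and we have found the best lattice in every dimension. The preference for ternary over binary coarsening in [5] is asymptotically justified. However, the gain requires masks whose width grows linearly with the degree, and pseudo-splines do not provide it. No lattice and no mask removes the exponential growth.

Our upper bounds are asymptotic in the degree and assume periodicity and exact arithmetic. We have not tested the new masks numerically. Matching upper bounds for open knot vectors would also require control of the boundary B-splines, and we leave this open.
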